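# MINIMAX ADAPTIVE CENSORING FOR LARGE-SCALE REGRESSIONS WITH OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive censoring keeps the data with large innovations, which are also the likeliest outliers. This paper finds the accuracy that can be guaranteed when a fraction $q$ of the data is kept on average. The noise is Gaussian with known variance $\sigma^2$, except that with known probability $\epsilon$ it is replaced by an arbitrary outlier, which may depend on the past but not on the current regressor. For i.i.d. zero-mean regressors with covariance $R$, the asymptotic minimax mean-square error of innovation-based censoring is $\sigma^2\mathrm{tr}(R^{-1})/(nJ(q,\epsilon))$, with $J$ explicit. For $\epsilon>0$, a bounded parameter, and white regressors with bounded fourth moments, finite-sample bounds are also given. They show that the same constant is minimax among all sequential rules that forget the discarded data, as the dimension and the number of kept data per dimension both grow.

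## 1. INTRODUCTION

When a data stream is too long to store or transmit, a regression has to be fitted from a small part of it. *Adaptive censoring* (AC) selects that part online, by discarding every datum that the current estimate predicts well. Berberidis, Kekatos, Wang, and Giannakis [1] built least mean-square (AC-LMS) and recursive least-squares (AC-RLS) algorithms on this rule. For Gaussian noise and a kept fraction $q$, their main result bounds the mean-square error (MSE) of AC-RLS by $\sigma^2\mathrm{tr}(R^{-1})/(nq)$ for large $n$. They also point out that the rule favors outliers. The journal version [2] outlines robust variants with a Huber-type loss, but to our knowledge no error bound or optimal tuning is available for them.

Censoring and outliers are better understood separately. For Gaussian noise, Cramér–Rao bounds and likelihood-based estimators for censored measurements appear in [3, 4, 5]. Without censoring, Huber [6] found the minimax variance under contaminated Gaussian noise, and stochastic approximation attains it [7, 8, 9]. Centered regressors are known to permit consistent estimation even when the outliers are asymmetric [10, 11]. Robust subsampling methods are studied in [12, 13]. We are not aware of an earlier exact minimax constant under both a data budget and contamination.

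This paper supplies that constant. Under the regressor assumptions of [1], a second-order recursion replaces the factor $1/q$ by any number larger than $1/J(q,\epsilon)$. The bound is uniform over outliers of probability $\epsilon$ that are independent of the current regressor, and no innovation-based scheme has a smaller constant. For example, $J(0.1,0.05)\approx0.196$. Thus, with a tenth of the data kept, the guarantee under 5% outliers is about half the bound that [1] gives without outliers. For white regressors with bounded fourth moments, a bounded parameter and $\epsilon>0$, a first-order recursion comes with a finite-sample version of the guarantee.

The boundary values of $J$ are classical: $J(1,\epsilon)$ is Huber's least Fisher information, and $J(q,0)$ is the information in a symmetrically censored Gaussian measurement. The contribution is the solution of the joint problem, including the converse over censoring rules.

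*Notation.* The standard Gaussian density and tail function are $\phi$ and $Q$, and $Z$ is a standard Gaussian variable. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $1\{\cdot\}$ is an indicator. Positive constants $C,c$ may change from line to line.

## 2. PROBLEM FORMULATION

An unknown $\theta_*\in\mathbb R^p$ is observed through
$$y_n=x_n^T\theta_*+v_n,\qquad n=1,2,\dots\tag{1}$$
Let $\mathcal F_{n-1}$ contain all data and random draws up to time $n-1$, and let $\mathbb E_{n-1}$ denote expectation given $\mathcal F_{n-1}$. The numbers $\sigma>0$ and $\epsilon\in[0,1)$ are known. Two assumptions are made throughout.

**(A1)** The $x_n$ are identically distributed and independent of $\mathcal F_{n-1}$, with $\mathbb E x_n=0$ and $\mathbb E x_nx_n^T=R\succ0$.

**(A2)** Given $\mathcal F_{n-1}$, the variable $v_n/\sigma$ is independent of $x_n$ and has law $(1-\epsilon)\mathcal N(0,1)+\epsilon G_n$.

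The outlier law $G_n$ may depend on $\theta_*$ and on the whole past. It need not be symmetric or have moments. The set of all such noise processes is denoted by $\mathcal V_\epsilon$, and $\epsilon=0$ gives the model of [1]. Outliers that depend on the current regressor pose a different problem [14], which is not treated here.

A *censoring scheme* makes decisions $c_n\in\{0,1\}$, where $c_n=1$ means that $(x_n,y_n)$ is discarded. It may use a fresh independent random draw $U_n$ at each time. Its record $\mathcal H_n$ consists of the draws, the decisions and the kept pairs up to time $n$. The decision $c_n$ is any function of $(\mathcal H_{n-1},U_n,x_n,y_n)$, and the estimate $\theta_n$ is any function of $\mathcal H_n$. A discarded datum therefore leaves no trace other than the fact that it was discarded.

The scheme is *innovation-based* if $c_n$ depends on the current pair only through
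$$e_n:=y_n-x_n^T\theta_{n-1}.$$
This covers the AC rule of [1], as well as time-varying thresholds, randomized rules, and rules that reject large innovations. The number of kept data is $d_n:=\sum_{i\le n}(1-c_i)$.

The goal is to minimize the worst-case MSE subject to $\mathbb E d_n\le qn$, where $q\in(0,1]$. For AC-RLS the worst case is infinite whenever $\epsilon>0$, because an arbitrarily large outlier at time $n$ is kept and enters $\theta_n$ linearly.

## 3. MINIMAX ADAPTIVELY CENSORED REGRESSION

**Choice of thresholds.** Let $\kappa$ be Huber's clipping level, the positive solution of
$$2\phi(\kappa)/\kappa-2Q(\kappa)=\epsilon/(1-\epsilon),$$
and define the critical fraction
$$q_\epsilon:=\epsilon+2(1-\epsilon)Q(\kappa)=2(1-\epsilon)\phi(\kappa)/\kappa .\tag{2}$$
For $\epsilon=0$, set $\kappa=\infty$ and $q_0=0$. With $\bar q:=\max\{q,q_\epsilon\}$, the censoring threshold $\tau\in[0,\kappa]$ is given by
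$$\epsilon+2(1-\epsilon)Q(\tau)=\bar q .$$
The information per scanned datum will turn out to be
$$J=J(q,\epsilon):=\begin{cases}\kappa^2q, & q\le q_\epsilon,\\ q-q_\epsilon+2(1-\epsilon)\tau\phi(\tau), & q\ge q_\epsilon.\end{cases}\tag{3}$$
Write $\bar J:=J(\bar q,\epsilon)$, so that $J=(q/\bar q)\bar J$.

Huber's least favorable density [6] is $f(v)=(1-\epsilon)\phi(v)$ for $|v|\le\kappa$, and $f(v)=(1-\epsilon)\phi(\kappa)e^{-\kappa(|v|-\kappa)}$ otherwise. Since $f\ge(1-\epsilon)\phi$, it is allowed by (A2). Its score $s=-f'/f$ and the censored score are
$$s(e)=\mathrm{sign}(e)\min\{|e|,\kappa\},\qquad \psi_*(e):=s(e)\,1\{|e|>\tau\}.$$
A score of this shape underlies the robust variants in [2]. The next lemma shows why this particular tuning gives a saddle point. All proofs are in the Appendix.

**Lemma 1.** *With the convention $\epsilon\kappa^2=0$ for $\epsilon=0$,*
$$(1-\epsilon)\mathbb E[Z\psi_*(Z)]=(1-\epsilon)\mathbb E\psi_*^2(Z)+\epsilon\kappa^2=\bar J.\tag{4}$$
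*If $V$ has density $f$, then every event $\mathcal A$ satisfies*
$$\mathbb E[s^2(V)1_{\mathcal A}]\le J+\tau^2(\Pr(\mathcal A)-q).\tag{5}$$
*Moreover, $\mathbb E s^2(V)=1-q_\epsilon$ and $q(1-q_\epsilon)\le J\le1$.*

**First-order algorithm.** Suppose that $d$ out of $N$ data may be kept, so $q=d/N$, and that $\|\theta_*\|\le B\sigma$. Let $\Pi$ be the projection onto this ball. Starting from $\theta_0=0$, keep datum $n$ if $|e_n|>\tau\sigma$, and update
$$\theta_n=\Pi\Big[\theta_{n-1}+\frac{\beta_n\sigma}{n\bar J}\,\psi_*(e_n/\sigma)\,x_n\Big],\qquad n\le M.\tag{6}$$
Here $\beta_n$ equals a constant $\beta$ for $n\le m:=\lceil M^{4/5}p^{1/5}\rceil$, and equals 1 afterwards. The stopping index $M$ is slightly below $d/\bar q\le N$, and all later data are censored. The cost is $\mathcal O(p)$ per datum.

**Proposition 1.** *Let $\epsilon\in(0,1)$, $B\ge1$, $R=I$, and $\mathbb E(w^Tx_n)^4\le K$ for all unit vectors $w$. There is a constant $C=C(\epsilon,K,B)$ with the following property. If $Cp\le d\le N$, then (6), with $\beta$ and $M$ as in Appendix B, satisfies $\mathbb E d_N\le d$ and*
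$$\mathbb E\|\theta_N-\theta_*\|^2\le\frac{\sigma^2p}{N\,J(d/N,\epsilon)}\Big(1+C\,(p/d)^{1/5}\Big)$$
*for all $\|\theta_*\|\le B\sigma$ and all noise processes in $\mathcal V_\epsilon$.*

The constant $C$ depends neither on $p$ nor on $d/N$. By comparison, the diminishing-step AC-LMS bound of [1] decays as $(\log n)/n$ and has a transient factor exponential in $1/q^2$.

**Second-order algorithm.** Now let $R$ be unknown, with no assumption beyond (A1) and (A2). Call $\psi\not\equiv0$ a *smoothed score* if it is odd, nondecreasing and twice differentiable, with $\psi,\psi',\psi''$ bounded and $|\psi|\le|\psi_*|$. Put $a:=(1-\epsilon)\mathbb E[Z\psi(Z)]>0$.

Let the $U_n$ be Bernoulli variables with mean $\zeta\in(0,q/\bar q)$. Datum $n$ is kept if $U_n=1$ and $|e_n|>\tau\sigma$. It is also kept if $n$ is a perfect square, in order to learn $R$. With $\theta_0=0$ and $j=\lfloor\sqrt{n-1}\rfloor$, the iterations are
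$$P_n=(j+1)\Big(I+\sum_{i\le j}x_{i^2}x_{i^2}^T\,1\{\|x_{i^2}\|\le i^{1/8}\}\Big)^{-1},\tag{7a}$$
$$\tilde\theta_n=\theta_{n-1}+\frac{\sigma U_n}{n\zeta a}\,\psi(e_n/\sigma)\,P_nx_n\,1\{\|x_n\|\le\sqrt n\},\tag{7b}$$
$$\theta_n=\tilde\theta_n\,1\{\|\tilde\theta_n\|\le\sigma(B_0+\sqrt{\log n})\}.\tag{7c}$$
Step (7c) is an expanding truncation in the sense of [15]. The constant $B_0\ge0$ is arbitrary and need not bound $\theta_*$. Since (7a) admits rank-one updates, a kept datum costs $\mathcal O(p^2)$ operations and a censored one costs $\mathcal O(p)$, as in AC-RLS.

**Proposition 2.** *Fix $\epsilon\in[0,1)$, $q\in(0,1]$ and $\eta>0$. One can choose $\psi$ and $\zeta$, depending only on these three numbers, so that the following holds. For every regressor law obeying (A1) and every bounded set $\Theta$, there is an $n_0$ such that the iterations (7) satisfy $\mathbb E d_n\le qn$ and*
$$\mathbb E\|\theta_n-\theta_*\|^2\le(1+\eta)\,\frac{\sigma^2\,\mathrm{tr}(R^{-1})}{n\,J(q,\epsilon)}$$
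*for all $n\ge n_0$, all $\theta_*\in\Theta$, and all noise processes in $\mathcal V_\epsilon$.*

As in [1], the index $n_0$ is not explicit. For $\epsilon=0$ one has $q=2Q(\tau)$ and $J=2Q(\tau)+2\tau\phi(\tau)$, so the constant is smaller than that of [1] for every $q<1$.

**Limits of censoring.** A converse must account for the fact that a censoring decision is itself informative. The next result does so through the van Trees inequality [16], applied to the conditional score as in communication-constrained estimation [17]. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $R$, and put $p_R:=\lambda_{\min}(R)\,\mathrm{tr}(R^{-1})\in[1,p]$.

**Proposition 3.** *Let the $v_n/\sigma$ be i.i.d. with density $f$. Let $\Theta$ be a cube of side $2\rho$ whose edges are parallel to an orthonormal eigenbasis of $R$.*

*(i) For every regressor law obeying (A1), every innovation-based scheme with $\sup_\Theta\mathbb E d_n\le(q+o(1))n$ satisfies*
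$$\limsup_{n\to\infty}\ n\sup_{\theta_*\in\Theta}\mathbb E\|\theta_n-\theta_*\|^2\ge\frac{\sigma^2\mathrm{tr}(R^{-1})}{J(q,\epsilon)}.$$

*(ii) Suppose that the coordinates of $x_n$ in this basis are independent and equal $\pm\sqrt{\lambda_j}$ equiprobably. Then, for every $N$, every censoring scheme with $\sup_\Theta\mathbb E d_N\le qN$ satisfies*
$$\sup_{\theta_*\in\Theta}\mathbb E\|\theta_N-\theta_*\|^2\ge\frac{\sigma^2\mathrm{tr}(R^{-1})}{NJ(q,\epsilon)(1+1/p_R)+\pi^2\sigma^2/(\rho^2\lambda_{\min}(R))}.$$

Propositions 2 and 3(i) give the exact minimax constant for every dimension and every regressor law obeying (A1):
$$\inf\ \limsup_{n\to\infty}\ n\sup_{\Theta,\,\mathcal V_\epsilon}\mathbb E\|\theta_n-\theta_*\|^2=\frac{\sigma^2\mathrm{tr}(R^{-1})}{J(q,\epsilon)}.\tag{8}$$
The infimum is over innovation-based schemes that meet the budget on $\Theta$ and $\mathcal V_\epsilon$ for all large $n$.

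Part (ii) also covers rules that inspect the regressor. Let $\mathcal R^*$ be the minimax MSE of all censoring schemes with $\mathbb E d_N\le d$, the worst case being taken over the parameters, regressor laws and noises of Proposition 1 with $K\ge3$. Random signs belong to this class. Taking $\rho=B\sigma/\sqrt p$ and using $NJ\ge(1-q_\epsilon)d$ gives, for $Cp\le d\le N$,
$$\frac1{1+1/p+Cp/d}\ \le\ \frac{NJ(d/N,\epsilon)}{\sigma^2p}\,\mathcal R^*\ \le\ 1+C(p/d)^{1/5}.\tag{9}$$
Both sides tend to one as $p\to\infty$ and $d/p\to\infty$, uniformly in $N\ge d$. For fixed $p$ and rules that inspect the regressor, the factor $1+1/p_R\le2$ is a gap that this paper does not close.

## 4. NUMERICAL VALUES

The ratio $J/q$ is the factor by which the constant in (8) lies below the outlier-free bound of [1]. The following values are evaluated from (3), not simulated.

| $\epsilon$ | $q_\epsilon$ | $q=0.5$ | $q=0.1$ | $q=0.01$ | $q=0.001$ |
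|---|---|---|---|---|---|
| 0 | 0 | 1.86 | 4.39 | 8.45 | 12.7 |
| 0.01 | 0.061 | 1.73 | 3.59 | 3.78 | 3.78 |
| 0.05 | 0.204 | 1.43 | 1.96 | 1.96 | 1.96 |
| 0.10 | 0.329 | 1.16 | 1.30 | 1.30 | 1.30 |

The gain saturates at $q=q_\epsilon$. Below this fraction $NJ=\kappa^2d$, so scanning more than $d/q_\epsilon$ data does not improve the leading constant. For $\epsilon>0$ and $q$ near one, or for large $\epsilon$, the ratio falls below one, reflecting the cost of the outliers.

When both $q$ and $\epsilon$ tend to zero,
$$J(q,\epsilon)/q\sim2\log\big(1/\max\{q,\epsilon\}\big).$$
Indeed, for $\epsilon>0$ the Gaussian tail expansion gives $\epsilon\sim2\phi(\kappa)/\kappa^3$. Hence $\kappa^2\sim2\log(1/\epsilon)$ and $q_\epsilon\sim\kappa^2\epsilon$, which settles the case $q\le q_\epsilon$. For $q>q_\epsilon$ one has $2Q(\tau)\sim q$, and so $J\sim\tau^2q\sim2q\log(1/q)$.

## 5. APPENDIX

By rescaling $y_n$ and $\theta_*$, take $\sigma=1$ throughout.

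### A. Proof of Lemma 1

When $\epsilon=0$, omit the terms coming from the tails beyond $\kappa$. Put $H:=(1-\epsilon)\mathbb E[Z^21\{\tau<|Z|\le\kappa\}]$. Direct integration gives $\Pr(|V|>\kappa)=q_\epsilon$, and hence $\Pr(|V|>\tau)=\bar q$.

By the two expressions in (2), the first two members of (4) and $\mathbb E[s^2(V)1\{|V|>\tau\}]$ all equal $H+\kappa^2q_\epsilon$. Since $\mathbb E[Z^21\{|Z|>t\}]=2t\phi(t)+2Q(t)$, this common value is
$$2(1-\epsilon)[\tau\phi(\tau)+Q(\tau)-Q(\kappa)]=\bar J.$$
It follows that
$$\mathbb E(s^2(V)-\tau^2)_+=\bar J-\tau^2\bar q=J-\tau^2q,$$
where the last two expressions both vanish if $q<q_\epsilon$. The pointwise bound $s^21_{\mathcal A}\le(s^2-\tau^2)_++\tau^21_{\mathcal A}$ now gives (5).

The case $q=1$ shows that $\mathbb Es^2(V)=1-q_\epsilon$, so $J\le\bar J\le1$. Applying (5) to an event of probability $q$ independent of $V$ gives $q(1-q_\epsilon)\le J$. ∎

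### B. Proof of Proposition 1

Constants depend only on $(\epsilon,K,B)$. By Lemma 1, $q_\epsilon(1-q_\epsilon)\le\bar J\le1$. Let $r_n:=\|\theta_n-\theta_*\|\le2B$, and assume for now that $M\ge2p$.

*Step 1: drift.* The function $g(u):=(1-\epsilon)\mathbb E\psi_*(Z+u)/\bar J$ is odd and increasing, and $g'(0)=1$ by (4). Since $\int|\phi''|\le1$, we have $|g''|\le L_0:=\kappa/(q_\epsilon(1-q_\epsilon))$. Thus $g(u)\ge u(1-L_0u/2)$ on $[0,1/L_0]$, and $g(u)\ge1/(2L_0)$ beyond it. Consequently,
$$u\,g(u)\ge u^2/(1+2L_0|u|)\quad\text{for all }u.$$

Now let $u=x_n^T(\theta_{n-1}-\theta_*)$ and $r=r_{n-1}$. Assumptions (A1) and (A2) give $\mathbb E_{n-1}[u\psi_*(v_n)]=0$. By monotonicity, $u[\psi_*(v)-\psi_*(v-u)]\ge0$ for every $v$, so the outlier component can be dropped from its expectation. With $L:=2L_0\sqrt K$, this gives
$$-\frac1{\bar J}\,\mathbb E_{n-1}[u\psi_*(v_n-u)]\ge\mathbb E_{n-1}[ug(u)]\ge\frac{r^2}{1+Lr}.$$
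The last step uses the Cauchy–Schwarz inequality and $\mathbb E_{n-1}|u|^3\le\sqrt Kr^3$.

*Step 2: moment recursions.* For fixed $u$, (4) shows that the conditional mean of $\psi_*^2(v_n-u)$ is at most $\bar J+\kappa^2|u|$. Also $\mathbb E\|x_n\|^4\le Kp^2$, so $\mathbb E_{n-1}[\|x_n\|^2|u|]\le\sqrt Kpr$. Put $h_n:=\beta_n/n$. Since the projection is nonexpansive,
$$r_n^2\le r^2+2(h_n/\bar J)\,u\psi_*(v_n-u)+(h_n/\bar J)^2\psi_*^2(v_n-u)\|x_n\|^2.$$
Taking conditional means of this inequality and of its square yields
$$\mathbb E_{n-1}r_n^2\le r^2-\frac{2h_nr^2}{1+Lr}+h_n^2p\,(1/\bar J+Cr),\tag{10}$$
$$\mathbb E_{n-1}r_n^4\le r^4-\frac{4h_nr^4}{1+Lr}+Ch_n^2pr^2+Ch_n^4p^2.\tag{11}$$

*Step 3: solving the recursions.* Choose $\beta:=1+2LB$. For $n\le m$, the contraction factors in (10) and (11) are at most $1-2/n$ and $1-4/n$. Induction, with $r_n\le2B$ for $n\le3$, gives $\mathbb Er_n^2\le Cp/n$ and $\mathbb Er_n^4\le Cp^2/n^2$.

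For $n\ge m$, dropping the negative terms and summing gives $\mathbb Er_n^2\le Cp/m$, and then $\mathbb Er_n^4\le Cp^2/m^2$. Hence $\mathbb Er_n^3\le C(p/m)^{3/2}$. Using $1/(1+Lr)\ge1-Lr$ in (10), we obtain for $n>m$
$$\mathbb Er_n^2\le\Big(1-\frac2n\Big)\mathbb Er_{n-1}^2+\frac Cn\Big(\frac pm\Big)^{3/2}+\frac p{n^2}\Big(\frac1{\bar J}+C\sqrt{\frac pm}\Big).$$
Multiply by $n(n-1)$ and sum over $m<n\le M$. The sum telescopes, and
$$\mathbb Er_M^2\le\frac p{M\bar J}\Big[1+C\frac mM+C\frac Mp\Big(\frac pm\Big)^{3/2}+C\sqrt{\frac pm}\Big]\le\frac p{M\bar J}\big[1+C(p/M)^{1/5}\big].\tag{12}$$

*Step 4: budget.* Given the past, datum $n\le M$ is kept with probability at most $\bar q+\mathbb E_{n-1}|u|\le\bar q+r_{n-1}$. Since $\bar q\ge q_\epsilon$, there is a constant $C_1$ such that
$$\mathbb Ed_N\le M\bar q+2Bm+CM\sqrt{p/m}\le M\bar q\,[1+C_1(p/M)^{1/5}].$$
Choose $M:=\lfloor(1-2C_1(p/d)^{1/5})\,d/\bar q\rfloor$. If $d\ge Cp$ with $C$ large enough, then $2p\le d/2\le M\le N$, and therefore $\mathbb Ed_N\le d$. Since $d\bar J/\bar q=NJ$, the claim follows from (12). ∎

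### C. Proof of Proposition 2

Fix a smoothed score $\psi$ and a number $\zeta<q/\bar q$. All constants and $o(\cdot)$ terms below are uniform over $\Theta$ and $\mathcal V_\epsilon$. Define
$$\xi_n:=R^{-1/2}x_n,\quad\Delta_n:=R^{1/2}(\theta_n-\theta_*),\quad A_n:=R^{1/2}P_nR^{1/2},\quad W:=R^{-1}.$$
Then $\|\theta_n-\theta_*\|^2=\Delta_n^TW\Delta_n$. Before the truncation (7c), the error is $\tilde\Delta_n=\Delta_{n-1}+D_n/n$, where
$$D_n:=\frac{U_n}{\zeta a}\,\psi(v_n-\xi_n^T\Delta_{n-1})\,A_n\xi_n\,1\{\|x_n\|\le\sqrt n\}.$$
Because $\Theta$ is bounded and the radius in (7c) diverges, for large $n$ the truncation increases neither $\|\Delta\|$ nor $\Delta^TW\Delta$. It also ensures that $\|\Delta_n\|^2\le C\log n$ for $n\ge2$.

*Step 1: the gain matrix.* For fixed $\delta\in(0,1)$, let $\mathcal E_n:=\{\|A_n-I\|\le\delta\}\in\mathcal F_{n-1}$. The summands in (7a) are independent, their entries are bounded by $j^{1/4}$, and their means tend to $R$. Hoeffding's inequality, applied entrywise, gives
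$$\Pr(\mathcal E_n^c)\le C\exp(-cn^{1/4}).\tag{13}$$
On $\mathcal E_n$ we have $\|D_n\|\le C\sqrt n$ and $\mathbb E_{n-1}\|D_n\|^2\le C$. In all cases $\|A_n\|\le C\sqrt n$, so $\|D_n\|\le Cn$.

*Step 2: the mean update.* Define
$$g_n(u):=\mathbb E_{n-1}[\psi(v_n)-\psi(v_n-u)]/a,\qquad g(u):=(1-\epsilon)\mathbb E\psi(Z+u)/a.$$
The functions $g_n,g_n',g_n''$ are bounded uniformly in $G_n$, and $g$ is odd and strictly increasing. Since $\psi$ is nondecreasing,
$$u\,g_n(u)\ge u\,g(u),\qquad g_n'(0)\ge g'(0)=1.\tag{14}$$
By (A1) and (A2), $\mathbb E_{n-1}[\xi_n\psi(v_n)]=0$. The finite second moment gives $\mathbb E[\|x_n\|1\{\|x_n\|>\sqrt n\}]=o(n^{-1/2})$. Thus, on $\mathcal E_n$,
$$\mathbb E_{n-1}D_n=-A_n\,\mathbb E_{n-1}[\xi_ng_n(\xi_n^T\Delta_{n-1})]+o(n^{-1/2}).\tag{15}$$

*Step 3: localization.* We show that, for each $\rho>0$,
$$\Pr(\|\Delta_n\|>\rho)=\mathcal O(n^{-2}).\tag{16}$$
By continuity and compactness,
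$$c_\rho:=\min_{\|w\|=1}\mathbb E\big[|\xi_1^Tw|\,g(\rho|\xi_1^Tw|/2)\big]>0.$$
Let $X_t:=\|\tilde\Delta_t\|-\|\Delta_{t-1}\|$, so that $|X_t|\le\|D_t\|/t$. If $\|\Delta_{t-1}\|\ge\rho/2$ and $w:=\Delta_{t-1}/\|\Delta_{t-1}\|$, concavity of the square root gives
$$X_t\le w^TD_t/t+\|D_t\|^2/(\rho t^2).$$
In that case the vector $\mathbb E_{t-1}[\xi_tg_t(\xi_t^T\Delta_{t-1})]$ has bounded norm, and by (14) its inner product with $w$ is at least $c_\rho$. For $\delta$ small and $t$ large, (15) therefore yields
$$\mathbb E_{t-1}X_t\le-c_\rho/(2t)\quad\text{on }\mathcal E_t\cap\{\|\Delta_{t-1}\|\ge\rho/2\}.\tag{17}$$

Let $\ell:=\lceil\sqrt n\rceil$ and $Y_t:=\sum_{i=\ell+1}^t1_{\mathcal E_i}(X_i-\mathbb E_{i-1}X_i)$. This martingale has increments bounded by $b=C\ell^{-1/2}$ and total conditional variance at most $b'=C/\ell$. Freedman's inequality [18] states that
$$\Pr(\max_t|Y_t|\ge z)\le2\exp\{-z^2/(2b'+2bz)\}.$$
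Together with (13), it shows that, outside an event of probability $\mathcal O(n^{-2})$, we have $\max_t|Y_t|\le\rho/8$ and $\mathcal E_t$ holds for all $t>\ell$. Work outside that event, with $n$ large.

If $\|\Delta_t\|\ge\rho/2$ for all $\ell\le t<n$, then (17) gives
$$\|\Delta_n\|\le C\sqrt{\log n}-\frac{c_\rho}2\sum_{t=\ell+1}^n\frac1t+\frac\rho8<0,$$
which is impossible. So there is a last $t_0\in[\ell,n)$ with $\|\Delta_{t_0}\|<\rho/2$. Bounding the next step directly and applying (17) to the remaining ones gives
$$\|\Delta_n\|\le\rho/2+C\ell^{-1/2}+(Y_n-Y_{t_0+1})\le\rho.$$
This proves (16).

*Step 4: the constant.* The derivative bounds, together with (4) and $|\psi|\le|\psi_*|$, give for fixed $u$
$$|g_n(u)-g_n'(0)u|\le C|u|\min\{1,|u|\},\qquad \mathbb E_{n-1}\psi^2(v_n-u)\le\bar J+C\min\{1,|u|\}.$$
By dominated convergence, $\mathbb E[\|\xi_1\|^2\min\{1,\rho\|\xi_1\|\}]\to0$ as $\rho\to0$.

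Fix $\nu\in(0,1/4)$ and write $\Delta=\Delta_{n-1}$. By (14) and (15), we can choose $\rho$ and $\delta$ so small that, on $\mathcal E_n\cap\{\|\Delta\|\le\rho\}$,
$$\Delta^TW\,\mathbb E_{n-1}D_n\le-(1-\nu)\Delta^TW\Delta+o(1/n),$$
$$\mathbb E_{n-1}[D_n^TWD_n]\le(1+\nu)\Gamma,\qquad\Gamma:=\frac{\bar J\,\mathrm{tr}(W)}{\zeta a^2}.$$
The first line uses $\|\Delta\|\,o(n^{-1/2})\le(\nu/2)\Delta^TW\Delta+o(1/n)$. On this event, therefore,
$$\mathbb E_{n-1}[\Delta_n^TW\Delta_n]\le\Big(1-\frac{2(1-\nu)}n\Big)\Delta^TW\Delta+\frac{(1+\nu)\Gamma+o(1)}{n^2}.$$
On $\mathcal E_n\cap\{\|\Delta\|>\rho\}$ the same inequality holds with an extra term $C(\log n)/n$. On $\mathcal E_n^c$ it holds with an extra term polynomial in $n$. By (16) and (13), both extra terms contribute $o(n^{-2})$ in expectation. The worst-case MSE $u_n$ thus obeys
$$u_n\le\big(1-2(1-\nu)/n\big)u_{n-1}+\big((1+\nu)\Gamma+o(1)\big)/n^2.$$
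Chung's lemma [19] states that $u_n\le(1-\alpha/n)u_{n-1}+(\alpha'+o(1))/n^2$ with $\alpha>1$ implies $\limsup nu_n\le\alpha'/(\alpha-1)$. Applying it and letting $\nu\to0$ gives $\limsup nu_n\le\Gamma$.

*Step 5: budget and tuning.* A datum with non-square index is kept with probability at most $\zeta(\bar q+\mathbb E\|\Delta_{n-1}\|)$, which tends to $\zeta\bar q<q$. There are at most $\sqrt n$ square indices, so $\mathbb Ed_n\le qn$ for large $n$.

Finally, convolve $t\mapsto\min\{t,\kappa,1/h\}1\{t>\tau\}$ with a smooth density supported on $[0,h]$, and extend the result from $t\ge0$ as an odd function. This is a smoothed score, and it converges to $\psi_*$ almost everywhere as $h\to0$. By dominated convergence and (4), $a\to\bar J$. Letting also $\zeta\uparrow q/\bar q$ gives $\bar J/(\zeta a^2)\to1/J$. It suffices to choose $h$ and $\zeta$ so that $\bar J/(\zeta a^2)<(1+\eta)/J$. ∎

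### D. Proof of Proposition 3

*Step 1: information in the record.* Work in the eigenbasis of $R$. Draw the parameter $\theta$ from the product prior on $\Theta$ whose centered marginals are $\rho^{-1}\cos^2(\pi t/(2\rho))$ on $[-\rho,\rho]$. Its $j$-th score $\ell_j$ satisfies $\mathbb E\ell_j^2=\pi^2/\rho^2$. Let $\hat\theta$ be the projection of $\theta_N$ onto $\Theta$, which does not increase the error.

Write $s_n:=s(v_n)$. The $j$-th score of the full data is $\sum_{n\le N}s_nx_{nj}$, so integration by parts in the $j$-th coordinate of $\theta$ gives
$$\mathbb E\Big[(\hat\theta-\theta)_j\Big(\ell_j+\sum_{n\le N}s_nx_{nj}\Big)\Big]=1.\tag{18}$$
Let $\mathbb E'$ denote expectation given $(\theta,\mathcal H_{n-1},U_n)$. Put $\bar c_n:=1-c_n$, $q_n:=\mathbb E'\bar c_n$ and $z_n:=\mathbb E'[\bar c_ns_nx_n]$. Later decisions depend on datum $n$ only through $\mathcal H_n$, and $\mathbb E'[s_nx_n]=0$. With $0/0:=0$, it follows that
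$$\mathbb E[s_nx_n\mid\theta,\mathcal H_N]=\bar c_ns_nx_n-c_n\frac{z_n}{1-q_n}.$$
Given $\theta$, these vectors are martingale differences. Conditioning on $(\theta,\mathcal H_N)$ in (18) and applying the Cauchy–Schwarz inequality yields
$$\mathbb E(\hat\theta-\theta)_j^2\ge\frac1{I_j+\pi^2/\rho^2},\qquad I_j:=\sum_{n\le N}\mathbb E\Big[\bar c_ns_n^2x_{nj}^2+\frac{z_{nj}^2}{1-q_n}\Big].\tag{19}$$

*Step 2: part (ii).* Here $x_{nj}^2=\lambda_j$. By (5) and the budget, $\sum_n\mathbb E[\bar c_ns_n^2]\le NJ$. Hence $I_j\le\lambda_j(NJ+t_j)$, where
$$t_j:=\sum_{n\le N}\mathbb E\frac{z_{nj}^2}{\lambda_j(1-q_n)}.$$
The variables $s_nx_{nj}/\sqrt{\lambda_j(1-q_\epsilon)}$, $j\le p$, are centered and orthonormal under $\mathbb E'$. Bessel's inequality, applied to $\bar c_n-q_n$, gives
$$\sum_jz_{nj}^2/\lambda_j\le(1-q_\epsilon)\,q_n(1-q_n).$$
By Lemma 1, $\sum_jt_j\le(1-q_\epsilon)qN\le NJ$.

Put $w_j:=1/\lambda_j$ and $T:=\sum_jw_j$. By (19) and the Cauchy–Schwarz inequality, the Bayes risk is at least
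$$\sum_j\frac{w_j}{NJ+t_j+w_j\pi^2/\rho^2}\ge\frac{T^2}{NJ\,T+NJ\,w_{\max}+T\,w_{\max}\pi^2/\rho^2}.$$
This is the stated bound, since $T/w_{\max}=p_R$.

*Step 3: part (i).* We may assume that the limit superior is finite, so $\delta_n:=\theta_{n-1}-\theta\to0$ in probability under the prior. Given $(\theta,\mathcal H_{n-1},U_n)$, we have $\bar c_n=\chi(v_n-x_n^T\delta_n)$ for some indicator function $\chi$. For $h\in\{1,s,s^2\}$,
$$\Big|\int[\chi(v-u)-\chi(v)]\,h(v)f(v)\,dv\Big|\le\int|(hf)(v+u)-(hf)(v)|\,dv .$$
The right side is bounded, does not depend on $\chi$, and tends to zero with $u$. Dominated convergence and $\mathbb Ex_n=0$ give, uniformly in $\chi$ as $\delta_n\to0$,
$$q_n=\int\chi f+o(1),\qquad\mathbb E'[\bar c_ns_n^2x_{nj}^2]=\lambda_j\int\chi s^2f+o(1),\qquad z_{nj}=o(1).$$

Since $z_{nj}=-\mathbb E'[c_ns_nx_{nj}]$, we also have $z_{nj}^2/(1-q_n)\le\mathbb E'[c_ns_n^2x_{nj}^2]$. The variable $s_n^2x_{nj}^2$ has a fixed integrable law, so this bound is uniformly small when $1-q_n$ is small. When $1-q_n$ is bounded away from zero, use $z_{nj}=o(1)$ instead. Thus $z_{nj}^2/(1-q_n)=o(1)$ uniformly in $\chi$.

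All these error terms are bounded, so their expectations vanish as $n\to\infty$. By (5) and the budget,
$$I_j\le\lambda_j\sum_{n\le N}\big[J+\tau^2(\mathbb Eq_n-q)\big]+o(N)\le\lambda_jNJ+o(N).$$
Summing (19) over $j$ completes the proof. ∎
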